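\documentclass[10pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\ran}{ran}
\newcommand{\Sh}{\widehat S}
\newcommand{\ii}{\mathrm i}

\begin{document}
\title[Maximal quantum $f$-divergences under bounded rotations]{Optimization of maximal quantum $f$-divergences under rotations of bounded angle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Along the unitary orbits of two finite-dimensional states, a maximal quantum $f$-divergence is smallest when the eigenvalues are ordered alike and largest when they are ordered oppositely. We ask how far it can rise from the first configuration when only unitaries $e^{\ii H}$ with $\|H\|\le\theta$ are available.

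We find the exact maximum for every operator convex $f$, all spectra and every $0\le\theta\le\pi/2$. One unitary is always optimal: it turns the $i$-th eigenvector from the top towards the $i$-th from the bottom by the angle $\theta$, for all $i$ at once. For faithful states with simple spectra and non-affine $f$, it is the only maximizer up to phases. This gives a quantum speed limit that is attained for every spectrum. The main tool is a sharp inequality for $\Tr(A+U^*BU)^{-1}$, which also yields an angle-dependent form of Fiedler's determinant inequality.

The result is not a consequence of data processing. In dimension four the same rotation can fail to be optimal for the $\chi^2$-divergence of the hockey-stick family, and for $f(x)=x^p$ whenever $p>2$ or $p<-1$.
\end{abstract}
\maketitle

\section{Introduction}

A quantum divergence measures how well two states can be told apart. Closed dynamics cannot change the spectrum of a state, so it is natural to ask which values of a divergence are compatible with given spectra, and how much evolution is needed to reach each of them.

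For probability vectors $p,q$ and a convex function $f$, the classical $f$-divergence is $\sum_i q_if(p_i/q_i)$. We study the quantum extension due to Petz and Ruskai \cite{PR}, developed by Matsumoto \cite{Mat} and by Hiai and Mosonyi \cite{HM}. For an operator convex $f:(0,+\infty)\to\mathbb R$ and positive definite matrices $\rho,\sigma$, the \emph{maximal quantum $f$-divergence} is
\begin{equation}\label{def}
\Sh_f(\rho\|\sigma)=\Tr\big[\sigma f(\sigma^{-1/2}\rho\sigma^{-1/2})\big].
\end{equation}
For positive semidefinite arguments it is the limit of $\Sh_f(\rho+\epsilon I\|\sigma+\epsilon I)$ as $\epsilon\downarrow0$, which exists in $(-\infty,+\infty]$ \cite{HM}. The choice $f(x)=x\log x$ gives the Belavkin--Staszewski relative entropy. Every operator convex $f$ can be written as
\begin{equation}\label{rep}
f(x)=f(1)+f'(1)(x-1)+\gamma(x-1)^2+\int_{[0,+\infty)}\frac{(x-1)^2}{x+s}\,dm(s),
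\end{equation}
where $\gamma\ge0$ and $m$ is a positive measure with $\int(1+s)^{-1}dm(s)<+\infty$ (see \cite{HM}).

Extremal values over whole unitary orbits were found by Zhang and Fei (\cite{ZF}, 2014) for the fidelity and the relative entropy, and by Li, Pelejo and Wang (\cite{LPW}, 2016) for wider classes of functions. Nguyen, Nguyen and Le (\cite{NNL}, 2026) treated $\Sh_f$: its values fill an interval whose endpoints correspond to equally and oppositely ordered eigenvalues. They also compare this with the work of Li and Yan (2025) on the hockey-stick $f$-divergences of Hirche and Tomamichel \cite{HT}.

This description says nothing about how far from the minimizer the interior values of the interval are found. Let $\rho$ and $\sigma$ be in the minimizing position, that is, diagonal with decreasing entries. We solve the problem
\begin{equation}\label{problem}
\max\big\{\Sh_f(\rho\|U^*\sigma U):\ U=e^{\ii H},\ H=H^*,\ \|H\|\le\theta\big\},\qquad 0\le\theta\le\pi/2.
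\end{equation}
Its two ends, $\theta=0$ and $\theta=\pi/2$, give the two extremal values of \cite{NNL}. In between, the optimal states do not commute in general, so there is no reduction to permutations. We show that the optimum splits into qubit blocks, in a way that depends neither on $f$ nor on the eigenvalues.

The blocks join eigenvectors from opposite ends of the spectrum. This pattern is familiar from the inequality of Bloomfield and Watson (\cite{BW}, 1975). The closest earlier result that we know is that of Fiderer, Fra\"isse and Braun (\cite{FFB}, 2019), who proved that the pattern maximizes the quantum Fisher information when the spectra of the state and of the generator are given. That is an infinitesimal statement about one spectrum, quadratic in the generator, whereas \eqref{problem} involves a finite angle and two unrelated states. Allan, H\"ornedal and Andersson (\cite{AHA}, 2021) showed that a rotation of the same kind reverses a spectrum completely in least time under a Hilbert--Schmidt constraint. In matrix analysis, Massey, Stojanoff and Zarate \cite{MSZ} use differences of opposite eigenvalues to obtain submajorization bounds, among others for principal angles.

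As in \cite{NNL}, we treat the terms of \eqref{rep} one at a time. We write them as traces of parallel sums \cite{AD}, which leads to the minimization of $\Tr(A+U^*BU)^{-1}$. Without a constraint on $U$, this is settled by Lidskii's majorization theorem. With the constraint, the corresponding majorization is false. We flatten the spectra of $A$ and $B$ from below, a device in the spirit of the proof of Lidskii's theorem by Li and Mathias \cite{LM}. The new step is Claim \ref{key}, which controls the derivative along this deformation by bounding each eigenvalue of a compression of $(A+U^*BU)^{-2}$. Our proofs do not use the results of \cite{NNL}.

Section \ref{sec:pre} fixes notation and introduces the angle of a unitary. Section \ref{sec:main} states the results, and Section \ref{sec:proof} proves them. Section \ref{sec:con} returns to the comparison with hockey-stick divergences.

\section{Preliminaries}\label{sec:pre}

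\subsection{Notation}
Let $n\ge2$. We write $\mathbb H_n$, $\mathbb P_n$, $\mathbb P_n^+$ and $\mathbb U_n$ for the Hermitian, positive semidefinite, positive definite and unitary $n\times n$ matrices. The operator norm is $\|\cdot\|$ and the Hilbert--Schmidt norm is $\|\cdot\|_2$. The standard basis is $e_1,\dots,e_n$, and
\[
i':=n+1-i .
\]
For $J\subset\{1,\dots,n\}$, let $P_J$ be the projection onto the span of the $e_j$ with $j\in J$, and put $P_k:=P_{\{1,\dots,k\}}$. An \emph{interval} of indices is a nonempty set of consecutive indices. A real diagonal matrix is called \emph{increasing} or \emph{decreasing} if its diagonal is so in the weak sense. The symbol $\lambda^\downarrow(A)$ denotes the decreasing list of eigenvalues of $A\in\mathbb H_n$, or the diagonal matrix with these entries. Majorization is denoted by $\prec$.

\subsection{Eigenvalues and operator convex functions}
We use three standard facts.

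\begin{lemma}[{\cite[Chapters III and V]{Bh}}]\label{standard}\leavevmode
\begin{enumerate}
\item[(a)] Let $T$ be Hermitian on a $k$-dimensional space. If $\langle\xi,T\xi\rangle\ge\nu\|\xi\|^2$ on a subspace of dimension at least $k-i+1$, then the $i$-th smallest eigenvalue of $T$ is at least $\nu$.
\item[(b)] For $A,B\in\mathbb H_n$ we have $\lambda^\downarrow(A+B)\prec\lambda^\downarrow(A)+\lambda^\downarrow(B)$.
\item[(c)] An operator convex function on $(-1,1)$ is the sum of an affine function and $\int_{[-1,1]}x^2(1-ux)^{-1}dm_0(u)$, for a finite positive measure $m_0$.
\end{enumerate}
\end{lemma}

\subsection{Rotations of bounded angle}
For $0\le\theta\le\pi/2$ put
\[
\mathbb U_n(\theta):=\{e^{\ii H}:H\in\mathbb H_n,\ \|H\|\le\theta\}=\{U\in\mathbb U_n:U+U^*\ge2\cos\theta\, I\}.
\]
Our inequalities hold under a weaker condition than membership in this set.

\begin{definition}
The \emph{angle} $\vartheta(U)\in[0,\pi/2]$ of $U\in\mathbb U_n$ is defined by
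\[
\cos\vartheta(U)=\min\{\|P_JUv\|:\ J\text{ an interval},\ v\in\ran P_J,\ \|v\|=1\}.
\]
\end{definition}

A square matrix and its adjoint have the same singular values, so $\vartheta(U^*)=\vartheta(U)$. Since $\|P_JUv\|\ge\operatorname{Re}\langle v,Uv\rangle$ for unit vectors $v\in\ran P_J$, every $U\in\mathbb U_n(\theta)$ satisfies $\vartheta(U)\le\theta$. The condition $\vartheta(U)\le\pi/2$ holds for all unitaries.

Define $R_\theta\in\mathbb U_n(\theta)$ by
\begin{equation}\label{R}
R_\theta e_i=\cos\theta\,e_i+\sin\theta\,e_{i'},\qquad R_\theta e_{i'}=-\sin\theta\,e_i+\cos\theta\,e_{i'}\qquad(i<i'),
\end{equation}
and $R_\theta e_i=e_i$ if $i=i'$. Then $R_\theta=e^{\ii\theta H_0}$ for a fixed $H_0\in\mathbb H_n$ with extreme eigenvalues $\pm1$. Also $R_\theta^*=DR_\theta D$ for a diagonal matrix $D$ of signs. Hence $R_\theta$ and $R_\theta^*$ give the same value in all the traces below, where the other matrices involved are diagonal.

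\section{Main results}\label{sec:main}

Let $f:(0,+\infty)\to\mathbb R$ be operator convex, let $0\le\theta\le\pi/2$, and let
\begin{equation}\label{aligned}
\rho=\diag(r_1,\dots,r_n),\qquad\sigma=\diag(\mu_1,\dots,\mu_n)
\end{equation}
be decreasing matrices in $\mathbb P_n$. Their traces need not be $1$. Put
\[
F_f(\theta):=\Sh_f(\rho\|R_\theta^*\sigma R_\theta).
\]

For $\rho,\sigma\in\mathbb P_n^+$ this quantity has a closed form. Let $t_i^\pm$ be the two positive numbers determined by
\begin{equation}\label{roots}
t_i^++t_i^-=\cos^2\theta\Big(\frac{r_i}{\mu_i}+\frac{r_{i'}}{\mu_{i'}}\Big)+\sin^2\theta\Big(\frac{r_i}{\mu_{i'}}+\frac{r_{i'}}{\mu_i}\Big),\qquad t_i^+t_i^-=\frac{r_ir_{i'}}{\mu_i\mu_{i'}},
\end{equation}
and let $\ell_i=\ell_{i'}$ be an affine function that agrees with $f$ at $t_i^\pm$. With $\sigma_\theta=R_\theta^*\sigma R_\theta$, the $t_i^\pm$ are the eigenvalues of $\sigma_\theta^{-1/2}\rho\sigma_\theta^{-1/2}$ on the span of $e_i,e_{i'}$, as one sees from the trace and the determinant. On that block $f$ may be replaced by $\ell_i$, and therefore
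\begin{equation}\label{closed}
F_f(\theta)=\sum_{i=1}^n\mu_i\,\ell_i(r_i/\mu_i).
\end{equation}

\begin{theorem}\label{main}
Let $f$ be operator convex and let $\rho,\sigma\in\mathbb P_n$ be diagonal and decreasing. If $U\in\mathbb U_n$ and $\vartheta(U)\le\theta\le\pi/2$, then
\[
F_f(0)\le\Sh_f(\rho\|U^*\sigma U)\le F_f(\theta).
\]
In particular,
\[
\max_{U\in\mathbb U_n(\theta)}\Sh_f(\rho\|U^*\sigma U)=F_f(\theta),
\]
and the maximum is attained at $R_\theta$.
\end{theorem}

For $\theta=\pi/2$ the two inequalities apply to every unitary and give the extremal values of \cite[Theorems 3.1 and 3.2]{NNL}.

The theorem also applies to states $\rho,\sigma$ in arbitrary position. Choose unitaries with $V^*\rho V=\lambda^\downarrow(\rho)$ and $W^*\sigma W=\lambda^\downarrow(\sigma)$, and form $F_f$ from these diagonal matrices. By unitary invariance, $F_f(\theta)$ is the maximum over the ball $W\mathbb U_n(\theta)V^*$ around the minimizer $WV^*$. Moreover $\Sh_f(\rho\|\sigma)\le F_f(\vartheta(W^*V))$, where $\vartheta(W^*V)$ is the largest principal angle between a span of consecutive eigenvectors of $\rho$ and the corresponding span for $\sigma$.

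\begin{theorem}\label{rigid}
Suppose that $f$ is operator convex and not affine, that $r_1>\dots>r_n>0$ and $\mu_1>\dots>\mu_n>0$, and that $0<\theta\le\pi/2$. Then $U\in\mathbb U_n(\theta)$ satisfies $\Sh_f(\rho\|U^*\sigma U)=F_f(\theta)$ if and only if, for each $i<i'$, there is $\omega_i\in\mathbb C$ with $|\omega_i|=1$ such that
\begin{equation}\label{argmax}
Ue_i=\cos\theta\,e_i+\omega_i\sin\theta\,e_{i'},\qquad Ue_{i'}=-\overline{\omega_i}\sin\theta\,e_i+\cos\theta\,e_{i'}.
\end{equation}
\end{theorem}

The matrix inequality behind these results has the following general form.

\begin{theorem}\label{matrix}
Let $A=\diag(a_i)$ and $B=\diag(b_i)$ be real and increasing, and let $U\in\mathbb U_n$ satisfy $\vartheta(U)\le\theta\le\pi/2$. If $g$ is operator convex on an open interval containing $[a_1+b_1,a_n+b_n]$, then
\[
\Tr g(A+U^*BU)\ge\Tr g(A+R_\theta^*BR_\theta).
\]
In particular, if $a_1+b_1>0$, then
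\begin{equation}\label{det}
\det(A+U^*BU)\le\prod_{i=1}^n\Big[(a_i+b_i)(a_{i'}+b_{i'})+\sin^2\theta\,(a_i-a_{i'})(b_i-b_{i'})\Big]^{1/2},
\end{equation}
with equality for $U=R_\theta$.
\end{theorem}

At $\theta=\pi/2$, inequality \eqref{det} is Fiedler's bound $\det(A+U^*BU)\le\prod_i(a_i+b_{i'})$ \cite{Fi}.

\begin{corollary}\label{speed}
Let $f$ be operator convex and let $\rho,\sigma\in\mathbb P_n^+$ be diagonal and decreasing.
\begin{enumerate}
\item[(a)] For $0\le\theta\le\pi/2$, the values of $\Sh_f(\rho\|U^*\sigma U)$ on $\mathbb U_n(\theta)$ form the interval $[F_f(0),F_f(\theta)]$.
\item[(b)] Let $\dot\sigma(t)=-\ii[H(t),\sigma(t)]$ and $\sigma(0)=\sigma$, with $H(t)\in\mathbb H_n$ piecewise continuous. Then
\[
\Sh_f(\rho\|\sigma(T))\le F_f(\theta),\qquad\theta=\min\Big\{\frac\pi2,\ \frac12\int_0^T\big[\lambda_1^\downarrow(H(t))-\lambda_n^\downarrow(H(t))\big]dt\Big\}.
\]
The constant Hamiltonian $H_0$ gives equality for all $T\le\pi/2$.
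\item[(c)] If $\sigma=\rho$, then
\[
F_f(\theta)=\sum_{i=1}^nr_i\,\frac{e^{-\eta_i}f(e^{2\eta_i})+e^{\eta_i}f(e^{-2\eta_i})}{2\cosh\eta_i},\qquad\sinh\eta_i=\frac{|r_i-r_{i'}|}{2\sqrt{r_ir_{i'}}}\sin\theta .
\]
For the Belavkin--Staszewski relative entropy this equals $2\sum_ir_i\eta_i\tanh\eta_i$.
\end{enumerate}
\end{corollary}

\begin{proof}
(a) The values lie in this interval by Theorem \ref{main}. The continuous path $R_\varphi$, $0\le\varphi\le\theta$, attains all of them.

(b) If $\theta=\pi/2$, Theorem \ref{main} applies to every unitary. Otherwise, subtract a scalar from each $H(t)$ so that $\|H(t)\|$ is half the width of its spectrum. This does not change $\sigma(t)$. Under the propagator $U(t)$, every unit vector $x$ then traces a curve of length at most $\theta$ on the unit sphere. Hence $\operatorname{Re}\langle x,U(T)x\rangle\ge\cos\theta$, so $U(T)^*\in\mathbb U_n(\theta)$ and Theorem \ref{main} applies. For $H(t)=H_0$ we have $\sigma(T)=R_T^*\sigma R_T$.

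(c) Here \eqref{roots} gives $t_i^\pm=e^{\pm2\eta_i}$. The number $1$ is the mean of $t_i^\pm$ with weights $e^{\mp\eta_i}/(2\cosh\eta_i)$, which determines $\ell_i(1)$ in \eqref{closed}.
\end{proof}

The last result shows that natural extensions of these theorems are false. For $n=4$, let $Q_\theta\in\mathbb U_4(\theta)$ be defined as in \eqref{R}, but with the pairs $(1,3),(2,4)$ in place of $(1,4),(2,3)$.

\begin{proposition}\label{limits}
Let $n=4$ and $0<\theta<\pi/2$.
\begin{enumerate}
\item[(a)] Let $f(x)=x^p$ with $p>2$ or $p<-1$, and define $\Sh_f$ by \eqref{def}. There are faithful decreasing diagonal states with $\Sh_f(\rho\|Q_\theta^*\sigma Q_\theta)>\Sh_f(\rho\|R_\theta^*\sigma R_\theta)$.
\item[(b)] The same is true for the hockey-stick $f$-divergence with $f(x)=x^2-1$, which by \cite[(1.7)]{HT} equals
\[
\chi^2(\rho\|\sigma)=\int_0^\infty\Tr\big[\rho(\sigma+sI)^{-1}\rho(\sigma+sI)^{-1}\big]ds-1 .
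\]
For these states no quantum channel maps the pair $(\rho,R_\theta^*\sigma R_\theta)$ to the pair $(\rho,Q_\theta^*\sigma Q_\theta)$.
\item[(c)] For $\theta=\pi/4$ there are increasing diagonal $A,B$ such that $\lambda^\downarrow(A+R_\theta^*BR_\theta)$ is not majorized by $\lambda^\downarrow(A+Q_\theta^*BQ_\theta)$.
\end{enumerate}
\end{proposition}

Thus, among the convex functions $\pm x^p$, Theorem \ref{main} holds in all dimensions exactly for the operator convex ones, $-1\le p\le2$.

\section{Proof of main results}\label{sec:proof}

If $\vartheta(U)=0$, then $U$ is diagonal and there is nothing to prove. We therefore assume that
\[
0<\theta\le\pi/2,\qquad U\in\mathbb U_n,\qquad\vartheta(U)\le\theta .
\]

Let $\rho,\sigma\in\mathbb P_n^+$. Put $f_s(x)=(x-1)^2/(x+s)$ for $0\le s<\infty$, put $f_\infty(x)=(x-1)^2$, and let $G_s(U)=\Sh_{f_s}(\rho\|U^*\sigma U)$. An affine function contributes only a combination of $\Tr\rho$ and $\Tr\sigma$ to \eqref{def}. Writing $\equiv$ for equality up to a term independent of $U$, we obtain from \eqref{rep}
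\begin{equation}\label{decomp}
\Sh_f(\rho\|U^*\sigma U)\equiv\gamma\,G_\infty(U)+\int_{[0,+\infty)}G_s(U)\,dm(s).
\end{equation}
For $0<s<\infty$, the function $f_s$ differs from $-\frac{(1+s)^2}{s}(1+s/x)^{-1}$ by an affine function. If $X=\sigma^{-1/2}\rho\sigma^{-1/2}$, then
\[
\sigma^{1/2}(I+sX^{-1})^{-1}\sigma^{1/2}=(s\rho^{-1}+\sigma^{-1})^{-1}.
\]
Similarly, $f_\infty$ and $f_0$ differ from $x^2$ and $1/x$ by affine functions. Replacing $\sigma$ by $U^*\sigma U$, we get
\begin{gather}
G_\infty(U)\equiv\Tr(\rho^2U^*\sigma^{-1}U),\qquad G_0(U)\equiv\Tr(\sigma^2U\rho^{-1}U^*),\label{ends}\\
G_s(U)\equiv-\frac{(1+s)^2}{s}\Tr\big(s\rho^{-1}+U^*\sigma^{-1}U\big)^{-1}\qquad(0<s<\infty).\label{middle}
\end{gather}
Claim \ref{linear} deals with \eqref{ends}, and Claims \ref{key} and \ref{inverse} deal with \eqref{middle}.

\begin{claim}\label{linear}
Let $X=\diag(x_i)$ be decreasing and $Y=\diag(y_i)$ increasing. Then
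\[
\Tr(XY)\le\Tr(XU^*YU)\le\Tr(XR_\theta^*YR_\theta).
\]
If $x_1>x_2$ and $y_{n-1}<y_n$, equality on the right implies $|U_{n1}|=\sin\theta$.
\end{claim}

\begin{proof}
Put $N_{kl}(U)=\|(I-P_l)UP_k\|_2^2$. Summation by parts gives
\[
\Tr(XU^*YU)\equiv\sum_{k,l=1}^{n-1}(x_k-x_{k+1})(y_{l+1}-y_l)N_{kl}(U),
\]
with nonnegative coefficients. For $k\le l$, the matrix $(I-P_l)UP_k$ has rank at most $\min\{k,n-l\}$ and norm at most $\|(I-P_k)UP_k\|\le\sin\theta$. Hence
\[
N_{kl}(I)=0\le N_{kl}(U)\le\min\{k,n-l\}\sin^2\theta=N_{kl}(R_\theta).
\]
For $k>l$ we have $N_{kl}(U)=k-l+N_{lk}(U^*)$, so again $N_{kl}(I)\le N_{kl}(U)\le N_{kl}(R_\theta)$. The last assertion follows from $N_{1,n-1}(U)=|U_{n1}|^2$.
\end{proof}

\begin{claim}\label{key}
Let $A=\diag(a_i)$ and $B=\diag(b_i)$ be increasing and positive definite. Suppose that $a_1=\dots=a_k=a$ and $b_1=\dots=b_k=b$ for some $1\le k<n$. Put $M=A+U^*BU$ and $M_\theta=A+R_\theta^*BR_\theta$. Then
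\begin{equation}\label{keyineq}
\Tr(P_kM^{-2})\ge\Tr(P_kM_\theta^{-2}).
\end{equation}
If $k=1$ and $b_{n-1}<b_n$, equality implies $|U_{n1}|=\sin\theta$.
\end{claim}

\begin{proof}
Write $P=P_k$ and $c=a+b$. For $1\le i\le k$ put $\nu_i=\|M_\theta^{-1}e_i\|^2$ and
\[
E_i=\{\xi\in\ran P:\ (UM^{-1}\xi)_j=0\text{ for all }j>i'\}.
\]
There are $i-1$ indices $j>i'$, so $\dim E_i\ge k-i+1$. We shall prove that
\begin{equation}\label{goal}
\|M^{-1}\xi\|^2\ge\nu_i\|\xi\|^2\qquad(\xi\in E_i).
\end{equation}
By Lemma \ref{standard}(a), the $i$-th smallest eigenvalue of $PM^{-2}P$ on $\ran P$ is then at least $\nu_i$. Summing over $i$ gives \eqref{keyineq}.

Fix $i$, and put $\beta=b_{i'}-b\ge0$ and $L=a_{i'}+b\ge c$.

\smallskip
\emph{Step 1: the value of $\nu_i$.} If $\beta=0$, then $M_\theta e_i=ce_i$ and $\nu_i=c^{-2}$. If $\beta>0$, then $i'>k$, and the block of $M_\theta$ on $e_i,e_{i'}$ is
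\[
\begin{pmatrix}c+\beta\sin^2\theta&\beta\sin\theta\cos\theta\\ \beta\sin\theta\cos\theta&L+\beta\cos^2\theta\end{pmatrix}.
\]
Inverting it, we find
\[
\nu_i=\frac{(L+\beta\cos^2\theta)^2+\beta^2\sin^2\theta\cos^2\theta}{\big[c(L+\beta\cos^2\theta)+L\beta\sin^2\theta\big]^2}=h(z),
\]
where
\[
h(t)=\frac{t^2+\kappa^2}{(ct+1)^2},\qquad z=\frac1{\sin^2\theta}\Big(\frac1\beta+\frac{\cos^2\theta}{L}\Big),\qquad\kappa=\frac{\cot\theta}{L}.
\]
We have $h'(t)=2(t-c\kappa^2)/(ct+1)^3$, and $z>\cot^2\theta/L\ge c\kappa^2$ because $L\ge c$. So $h$ is strictly increasing on $[z,\infty)$, with limit $c^{-2}$. In particular, $\nu_i<c^{-2}$ when $\beta>0$.

\smallskip
\emph{Step 2: proof of \eqref{goal}.} Let $0\ne\xi\in E_i$ and put
\[
x=M^{-1}\xi,\qquad y=Ux,\qquad v=(B-bI)y,\qquad w=U^*v .
\]
The equation $Mx=\xi$ reads $(A+bI)x+w=\xi$, that is,
\begin{equation}\label{coords}
\xi=cPx+Pw,\qquad x_j=-\frac{w_j}{a_j+b}\quad(j>k).
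\end{equation}
If $v=0$, then $x=\xi/c$, and \eqref{goal} follows from $\nu_i\le c^{-2}$.

Suppose that $v\ne0$, and scale $\xi$ so that $\|v\|=\|w\|=1$. We have $v_j=0$ for $j\le k$ because $b_j=b$, and for $j>i'$ because $\xi\in E_i$. Thus $v$ is supported on the interval $J=\{k+1,\dots,i'\}$, and $\beta>0$. Since $\vartheta(U^*)\le\theta$,
\begin{equation}\label{angles}
\|P_Jw\|\ge\cos\theta,\qquad\text{and hence}\qquad\|Pw\|\le\sin\theta .
\end{equation}
For $j\in J$ we have $0\le b_j-b\le\beta$ and $a_j+b\le L$. The first bound gives
\begin{equation}\label{energy}
\langle x,w\rangle=\langle y,v\rangle=\sum_{j\in J}(b_j-b)|y_j|^2\ge\frac{\|v\|^2}{\beta}=\frac1\beta .
\end{equation}
The second bound, together with \eqref{coords} and \eqref{angles}, gives
\begin{equation}\label{chain}
\begin{split}
\|Px\|\sin\theta\ge\|Px\|\,\|Pw\|\ge\langle Px,Pw\rangle&=\langle x,w\rangle+\sum_{j>k}\frac{|w_j|^2}{a_j+b}\\
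&\ge\frac1\beta+\frac{\cos^2\theta}{L}=z\sin^2\theta .
\end{split}
\end{equation}
So $t:=\|Px\|/\sin\theta$ satisfies $t\ge z$. By \eqref{coords} and \eqref{angles} again,
\[
\|(I-P)x\|\ge\frac{\|P_Jw\|}{L}\ge\kappa\sin\theta,\qquad\|\xi\|\le(ct+1)\sin\theta .
\]
Therefore $\|x\|^2/\|\xi\|^2\ge h(t)\ge h(z)=\nu_i$, which is \eqref{goal}.

\smallskip
\emph{Step 3: equality.} Let $k=1$ and $b_{n-1}<b_n$. Then $E_1=\mathbb Ce_1$ and $\beta>0$, and equality in \eqref{keyineq} means equality in \eqref{goal}. Since $\nu_1<c^{-2}$, we must have $v\neq0$. Since $h$ is strictly increasing, we must have $t=z$. So \eqref{energy} and \eqref{chain} consist of equalities. Equality in \eqref{energy} forces $v$ to be supported where $b_j-b=\beta$, so $v$ is a unimodular multiple of $e_n$. Equality in \eqref{chain} gives $\sin\theta=\|Pw\|=|U_{n1}|$.
\end{proof}

\begin{claim}\label{inverse}
Let $A=\diag(a_i)$ and $B=\diag(b_i)$ be increasing and positive definite. Then
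\[
\Tr(A+B)^{-1}\ge\Tr(A+U^*BU)^{-1}\ge\Tr(A+R_\theta^*BR_\theta)^{-1}.
\]
If $A$ and $B$ have simple spectra, equality on the right implies $|U_{n1}|=\sin\theta$.
\end{claim}

\begin{proof}
The left inequality follows from Lemma \ref{standard}(b) and the convexity of $1/x$.

For the right one, let $a(t)$ and $b(t)$, $1\le t\le n$, be the piecewise linear interpolations of $j\mapsto a_j$ and $j\mapsto b_j$. Put
\[
A_t=\diag(\max\{a_j,a(t)\}),\qquad B_t=\diag(\max\{b_j,b(t)\}),
\]
and $\phi_U(t)=\Tr(A_t+U^*B_tU)^{-1}$. For $k<t<k+1$, the pair $A_t,B_t$ satisfies the hypothesis of Claim \ref{key}, and
\[
\dot A_t=(a_{k+1}-a_k)P_k,\qquad\dot B_t=(b_{k+1}-b_k)P_k .
\]
Consequently,
\begin{align*}
-\phi_U'(t)={}&(a_{k+1}-a_k)\Tr\big[P_k(A_t+U^*B_tU)^{-2}\big]\\
&+(b_{k+1}-b_k)\Tr\big[P_k(B_t+UA_tU^*)^{-2}\big].
\end{align*}
Apply Claim \ref{key} to $(A_t,B_t,U)$ in the first term and to $(B_t,A_t,U^*)$ in the second. Since $R_\theta$ and $R_\theta^*$ give the same traces, we get $-\phi_U'(t)\ge-\phi_{R_\theta}'(t)$. So the continuous function $\Delta=\phi_U-\phi_{R_\theta}$ is nonincreasing on $[1,n]$. The matrices $A_n$ and $B_n$ are scalar, so $\Delta(n)=0$. Hence $\Delta(1)\ge0$, as required.

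If the spectra are simple and $\Delta(1)=0$, then $\Delta'(3/2)=0$. As $a_2>a_1$, equality holds in Claim \ref{key} for $(A_{3/2},B_{3/2},U)$ with $k=1$. This gives $|U_{n1}|=\sin\theta$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{main}}]
Let $\rho,\sigma\in\mathbb P_n^+$. The matrices $\rho^2,\sigma^2$ are decreasing, and $\rho^{-1},\sigma^{-1}$ are increasing. Apply Claim \ref{linear} to $U$ and to $U^*$ in \eqref{ends}, and Claim \ref{inverse} in \eqref{middle}. This gives
\begin{equation}\label{termwise}
G_s(I)\le G_s(U)\le G_s(R_\theta)\qquad(0\le s\le\infty),
\end{equation}
and the theorem follows from \eqref{decomp}. For $\rho,\sigma\in\mathbb P_n$, apply the result to the decreasing matrices $\rho+\epsilon I$ and $\sigma+\epsilon I$, and let $\epsilon\downarrow0$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{rigid}}]
If \eqref{argmax} holds, then $U=D_1R_\theta D_2$ with diagonal unitaries $D_1,D_2$, so $U$ is a maximizer.

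Conversely, let $U\in\mathbb U_n(\theta)$ be a maximizer. Since $f$ is not affine, $\gamma>0$ or $m\ne0$. By \eqref{decomp} and \eqref{termwise}, $G_s(U)=G_s(R_\theta)$ for some $s\in[0,\infty]$. Claims \ref{linear} and \ref{inverse} then give $|U_{n1}|=\sin\theta$ or $|U_{1n}|=\sin\theta$.

Consider the first case. The vector $Ue_1$ has norm $1$ and $\operatorname{Re}U_{11}\ge\cos\theta$, so
\[
Ue_1=\cos\theta\,e_1+\omega_1\sin\theta\,e_n,\qquad|\omega_1|=1 .
\]
The positive semidefinite matrix $U+U^*-2\cos\theta\,I$ has $(1,1)$ entry zero, so it annihilates $e_1$. Hence $U^2e_1=2\cos\theta\,Ue_1-e_1$. Substituting the expression for $Ue_1$ gives $Ue_n=-\overline{\omega_1}\sin\theta\,e_1+\cos\theta\,e_n$. This is \eqref{argmax} for $i=1$. In the second case we apply this argument to $U^*$. The adjoint of a block of the form \eqref{argmax} has the same form, so the conclusion is the same.

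Thus $U$ is the direct sum of this block and a unitary in $\mathbb U_{n-2}(\theta)$ acting on $e_2,\dots,e_{n-1}$. Since $\Sh_f$ is additive over direct sums, the second summand is a maximizer for the restrictions of $\rho$ and $\sigma$. We repeat the argument until at most one coordinate remains.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{matrix}}]
Restrict $g$ to a bounded open interval. After an increasing affine change of variable, this interval is $(-1,1)$. By Lemma \ref{standard}(c) it suffices to treat $g_u(x)=x^2/(1-ux)$ with $|u|\le1$, and by continuity we may assume $u\ne0$. Then $g_u$ differs from $u^{-2}(1-ux)^{-1}$ by an affine function, and the latter contributes a term independent of $U$.

Since $A$ and $B$ are ordered alike, $\max_j(ua_j)+\max_j(ub_j)<1$. So there is $\delta\in\mathbb R$ such that $A'=\delta I-uA$ and $B'=(1-\delta)I-uB$ are positive definite, and
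\[
I-u(A+U^*BU)=A'+U^*B'U .
\]
For $u<0$ both $A'$ and $B'$ are increasing, and Claim \ref{inverse} applies. For $u>0$ both are decreasing. We then reverse the order of the basis, which preserves $\vartheta$ and turns $R_\theta$ into $R_\theta^*$, and apply the same claim.

For \eqref{det}, take $g=-\log$. The $i$-th bracket is the determinant of the block of $A+R_\theta^*BR_\theta$ on $e_i,e_{i'}$ if $i\ne i'$, and it is $(a_i+b_i)^2$ if $i=i'$.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{limits}}]
Put $\tau=\sin^2\theta\in(0,1)$.

(a) Let $p>2$, $\rho=\frac12\diag(1,1,0,0)$ and $\mu_1>\dots>\mu_4>0$. The identity $(ZZ^*)^p=Z(Z^*Z)^{p-1}Z^*$, with $Z=(U^*\sigma U)^{-1/2}\rho^{1/2}$, gives
\[
\Sh_f(\rho\|U^*\sigma U)=\Tr\big[\rho\,(\rho^{1/2}U^*\sigma^{-1}U\rho^{1/2})^{p-1}\big].
\]
For $U=R_\theta$ or $U=Q_\theta$, with $\pi(i)$ the partner of $i$, this equals
\[
2^{-p}\sum_{i=1}^2\Big(\frac{1-\tau}{\mu_i}+\frac{\tau}{\mu_{\pi(i)}}\Big)^{p-1}.
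\]
The two bases have the same sum for both pairings, and they are strictly further apart for $Q_\theta$. Since $x^{p-1}$ is strictly convex, $Q_\theta$ gives the larger value. By continuity this persists when $\rho$ is mixed with a small multiple of the identity. The case $p<-1$ follows by exchanging the states, because $\Sh_{x^p}(\rho\|U^*\sigma U)=\Sh_{x^{1-p}}(\sigma\|U\rho U^*)$.

(b) Let $r_1>\dots>r_4>0$ and $\sigma=\diag(\mu,\mu,\tilde\mu,\tilde\mu)$ with $\mu>\tilde\mu>0$. Consider a rotated block in which $\rho$ has eigenvalues $r>\tilde r$. In the eigenbasis of the rotated $\sigma$, the diagonal entries of $\rho$ are $(1-\tau)r+\tau\tilde r$ and $\tau r+(1-\tau)\tilde r$. The off-diagonal entry has squared modulus $\tau(1-\tau)(r-\tilde r)^2$. So the block contributes
\[
\frac{(1-\tau)r^2+\tau\tilde r^2}{\mu}+\frac{\tau r^2+(1-\tau)\tilde r^2}{\tilde\mu}-K\tau(1-\tau)(r-\tilde r)^2
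\]
to the integral, where
\[
K=\frac1\mu+\frac1{\tilde\mu}-\frac{2\log(\mu/\tilde\mu)}{\mu-\tilde\mu}.
\]
The strict convexity of $1/x$ gives $K>0$. Summing over the two blocks,
\[
\chi^2(\rho\|Q_\theta^*\sigma Q_\theta)-\chi^2(\rho\|R_\theta^*\sigma R_\theta)=2K\tau(1-\tau)(r_1-r_2)(r_3-r_4)>0 .
\]
The statement about channels follows because $\chi^2$ does not increase under channels \cite[Proposition 2.6]{HT}.

(c) Take $A=\diag(0,1,1,2)$ and $B=\diag(0,0,1,1)$. The eigenvalues are $(3\pm\sqrt5)/2,\,2,\,1$ for $R_{\pi/4}$, and $2\pm1/\sqrt2,\ 1\pm1/\sqrt2$ for $Q_{\pi/4}$. The sums of the two largest are $(7+\sqrt5)/2$ and $3+\sqrt2$, and the first is greater.
\end{proof}

\section{Conclusion}\label{sec:con}

For operator convex $f$, we have found the range of the maximal quantum $f$-divergence on every ball $\mathbb U_n(\theta)$, $\theta\le\pi/2$, around the equally ordered configuration. The single path $R_\theta$ joins the two extremizers of \cite{NNL} and is optimal at each of its points, for all such $f$ and all spectra simultaneously.

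Nguyen, Nguyen and Le \cite{NNL} observe that maximal and hockey-stick $f$-divergences lead to extremal formulas of the same kind over the whole orbit, and they attribute the two sets of formulas to different mechanisms. At intermediate angles the optimizers themselves can differ. Take $f(x)=x^2-1$ and the states of Proposition \ref{limits}(b). By continuity, that strict inequality survives a small perturbation of $\sigma$ to a decreasing state with simple spectrum. By Theorem \ref{rigid}, every maximizer of $\Sh_f$ on $\mathbb U_4(\theta)$ then agrees with $R_\theta$ up to phases, and so has the same hockey-stick divergence as $R_\theta$. None of them maximizes the hockey-stick divergence with the same $f$.

\begin{thebibliography}{99}
\bibitem{AHA} D. Allan, N. H\"ornedal, O. Andersson, \emph{Time-optimal quantum transformations with bounded bandwidth}, Quantum 5 (2021), 462; arXiv:2011.11963.
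\bibitem{AD} W. N. Anderson, R. J. Duffin, \emph{Series and parallel addition of matrices}, J. Math. Anal. Appl. 26 (1969), 576--594.
\bibitem{Bh} R. Bhatia, \emph{Matrix Analysis}, Springer, 1997.
\bibitem{BW} P. Bloomfield, G. S. Watson, \emph{The inefficiency of least squares}, Biometrika 62 (1975), 121--128.
\bibitem{FFB} L. J. Fiderer, J. M. E. Fra\"isse, D. Braun, \emph{Maximal quantum Fisher information for mixed states}, Phys. Rev. Lett. 123 (2019), 250502; arXiv:1905.06101.
\bibitem{Fi} M. Fiedler, \emph{Bounds for the determinant of the sum of Hermitian matrices}, Proc. Amer. Math. Soc. 30 (1971), 27--31.
\bibitem{HM} F. Hiai, M. Mosonyi, \emph{Different quantum $f$-divergences and the reversibility of quantum operations}, Rev. Math. Phys. 29 (2017), 1750023.
\bibitem{HT} C. Hirche, M. Tomamichel, \emph{Quantum R\'enyi and $f$-divergences from integral representations}, Commun. Math. Phys. 405 (2024), 208; arXiv:2306.12343.
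\bibitem{LM} C.-K. Li, R. Mathias, \emph{The Lidskii--Mirsky--Wielandt theorem: additive and multiplicative versions}, Numer. Math. 81 (1999), 377--413.
\bibitem{LPW} C.-K. Li, D. C. Pelejo, K.-Z. Wang, \emph{Optimal bounds on functions of quantum states under quantum channels}, arXiv:1601.06727.
\bibitem{MSZ} P. Massey, D. Stojanoff, S. Zarate, \emph{The spectral spread of Hermitian matrices}, arXiv:2012.08471.
\bibitem{Mat} K. Matsumoto, \emph{A new quantum version of $f$-divergence}, arXiv:1311.4722.
\bibitem{NNL} H. M. Nguyen, H. A. Nguyen, C. T. Le, \emph{Optimization of maximal quantum $f$-divergences between unitary orbits}, arXiv:2601.08268.
\bibitem{PR} D. Petz, M. B. Ruskai, \emph{Contraction of generalized relative entropy under stochastic mappings on matrices}, Infin. Dimens. Anal. Quantum Probab. Relat. Top. 1 (1998), 83--89.
\bibitem{ZF} L. Zhang, S.-M. Fei, \emph{Quantum fidelity and relative entropy between unitary orbits}, J. Phys. A 47 (2014), 055301; arXiv:1305.1472.
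\end{thebibliography}
\end{document}
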